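# A Sharp Memory Threshold for Parallel $k$-Core Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-core decomposition is a standard tool for clustering large networks. Ghaffari, Lattanzi and Mitrović (ICML'19) approximate it within $1+\varepsilon$ in few rounds of massively parallel computation (MPC) with near-linear memory per machine, and ask whether sublinear memory suffices. We show that approximate coreness can simulate any sequential program with polylogarithmic overhead, and we use this to locate the memory threshold at $n/\varepsilon^2$.

Unconditionally, two parties need $\tilde\Theta(n/\varepsilon^2)$ bits to approximate the maximum coreness, whether they exchange two messages or $\varepsilon^2n/\mathrm{polylog}\,n$. Consequently, exact semi-streaming algorithms need $\tilde\Omega(\sqrt n)$ passes, improving the $\tilde\Omega(n^{1/3})$ bound of Assadi et al. (CCC'24).

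In MPC, every approximation below 2 with strongly sublinear memory needs $n^{1-o(1)}$ rounds, unless all near-linear-time programs can be polynomially sped up. This assumption is also necessary. Under it, exact coreness needs $n^{1-o(1)}$ rounds even with near-linear memory.

## 1. Introduction

Many methods for analyzing a network begin by looking for its dense parts. The $k$-core decomposition does so at all scales at once. It labels each vertex with its *coreness*, the largest $k$ for which the vertex lies in a subgraph of minimum degree $k$. On one machine, the labels are found in linear time by *peeling*, that is, by repeatedly deleting a vertex of minimum degree (Matula & Beck, 1983). On a cluster, peeling can take a linear number of rounds.

Ghaffari et al. (2019) gave two ways around this. With $\tilde O(n)$ memory per machine, they obtain a $(1+\varepsilon)$-approximation in $O(\log\log n)$ rounds. With $n^\delta$ memory, they obtain a $(2+\varepsilon)$-approximation in $\tilde O(\sqrt{\log n})$ rounds. They ask whether the accuracy of the first algorithm can be achieved with the memory of the second in $o(\log n)$ rounds.

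We study the general form of this question: for a given accuracy, how much memory does a fast algorithm need, and what happens with less? Polylogarithmically many rounds suffice with $\tilde O(n/\varepsilon^2)$ memory. Our results indicate that just below this amount the round complexity jumps to a polynomial, and for constant $\varepsilon$ to nearly that of peeling.

**The models.** In MPC, the input is spread over polynomially many machines. In each round, a machine computes locally and then keeps, sends and receives at most $S$ bits, where $S$ is its memory. Machines share random bits, and their local computations may be arbitrary polynomial-size circuits.

A streaming algorithm makes passes over an adversarially ordered list of edges. It is *semi-streaming* if it uses $\tilde O(n)$ space. In the two-party model, the edges are split between Alice and Bob, who send alternating messages, the last of which contains the answer. All algorithms may be randomized and must succeed with probability $2/3$.

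### 1.1. Our Contributions

A superconstant MPC lower bound for a polynomial-time problem would separate $\mathsf{NC}^1$ from $\mathsf P$ (Roughgarden et al., 2018). Our MPC bounds are therefore conditional. They assume that MPC has no universal way of speeding up sequential programs.

**Conjecture 1.** *For every $c>0$, some problem solvable in near-linear sequential time has no MPC algorithm that uses $t^{1-c}$ memory per machine and $t^{1-c}$ rounds on inputs of $t$ bits.*

Chung et al. (2020) proved the analogous statement relative to a random oracle.

**Sublinear memory.** Our first result shows that beating the factor 2 is as hard as parallelizing every sequential program.

**Theorem 2.** *Fix $\alpha\in(1,2)$. Conjecture 1 holds if and only if, for every $c>0$, no MPC algorithm with $n^{1-c}$ memory per machine computes $\alpha$-approximate coreness values in $n^{1-c}$ rounds. The lower bound applies even to the maximum coreness of bounded-degree graphs.*

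**The threshold for higher accuracy.** Our second result covers near-linear and superlinear memory.

**Theorem 3.** *Assume Conjecture 1, and let $\varepsilon=n^{-\beta}$ for a constant $\beta\in(0,1/2)$. For every $c>0$, no MPC algorithm with $n^{1-c}/\varepsilon^2$ memory per machine computes a $(1+\varepsilon)$-approximation of the maximum coreness in $\varepsilon^2n^{1-c}$ rounds. The same holds for the space and passes of polynomial-time streaming algorithms.*

The memory bound is tight up to the factor $n^c$, by Lemma 7 below. Taking $2\beta=s-1+c$ shows that exact coreness with memory $n^s$, for $1\le s<2$, needs $n^{2-s-o(1)}$ rounds. In particular, under the conjecture, peeling is essentially the best exact algorithm both in near-linear-memory MPC and in semi-streaming.

**Unconditional bounds.** For communication, the threshold needs no assumption and no restriction on running time.

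**Theorem 4.** *There are constants $C,\varepsilon_0>0$ such that the following holds for all large $n$ and all $0<\varepsilon\le\varepsilon_0$. Every two-party protocol that $(1+\varepsilon)$-approximates the maximum coreness with at most $\varepsilon^2n/\log^Cn$ messages sends at least $n/(\varepsilon^2\log^Cn)$ bits. Every $p$-pass streaming algorithm for this task uses space*
$$\tilde\Omega\left(\min\left\{\frac{n}{\varepsilon^2p},\ \frac{n^2}{p^2}\right\}\right).$$
*In particular, exact semi-streaming algorithms need $\tilde\Omega(\sqrt n)$ passes.*

The communication bound matches the one-pass, $\tilde O(n/\varepsilon^2)$-space algorithm of Esfandiari et al. (2018).

### 1.2. Related Work

Ghaffari & Grunau (2025) and Mitrović et al. (2026) give faster sublinear-memory algorithms for orientation and coreness, all with approximation ratios above 2.

Some hardness below 2 was already known. A path has maximum coreness 1, while a path together with a cycle has maximum coreness 2. Thus the one-versus-two-cycles conjecture gives $\Omega(\log n)$ rounds with sublinear memory; see Nanongkai & Scquizzato (2022) for that conjecture. Anderson & Mayr (1984) proved that approximation below 2 is $\mathsf P$-hard by a reduction from circuit evaluation. That route cannot give more than $\tilde O(n/S)$ rounds, since a topologically sorted circuit can be evaluated $\tilde\Omega(S)$ gates at a time. Neither argument says anything about near-linear memory. Blin et al. (2026) prove lower bounds in the CONGEST model.

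The closest streaming result is by Assadi et al. (2024). They prove that exact algorithms need $\tilde\Omega(n^2/p^3)$ space, which Theorem 4 improves to $\tilde\Omega(n^2/p^2)$. They also give an exact protocol with $\tilde O(n)$ bits. Theorem 4 shows that any such protocol needs $\tilde\Omega(n)$ messages.

We use several existing ideas.

- The single-use memory and online routing in Section 3 follow the simulations of random-access machines by cyclic circuits of Heath et al. (2023) and Heath (2023).
- Section 4.1 is a linear-size gap construction in the spirit of Anderson & Mayr (1984).
- Storing bits in deviations of square-root size is familiar from lower bounds for cut sketches (Andoni et al., 2016).
- The hard function in Section 6 is an instance of alternating extraction (Dziembowski & Pietrzak, 2007), analyzed in the style of Nisan & Wigderson (1993).

Our main new ingredient is the memory of Section 5. It stores $\tilde\Omega(1/\varepsilon^2)$ bits per vertex in undirected edges, and approximate peeling can read it adaptively.

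## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in the input size.

**$k$-core decomposition.** Let $\kappa(v)$ be the coreness of $v$. The maximum coreness $\kappa(G)$ is also called the degeneracy. An $\alpha$-approximation of a value $\kappa$ is a number in $[\kappa,\alpha\kappa]$. We have $\kappa(G)\le k$ exactly when all vertices can be deleted one by one, each having degree at most $k$ when deleted.

**Programs.** A *program* has $t$ bits of memory, initially holding the input, and a state of $\mathrm{polylog}\,t$ bits with a fixed initial value. The state names a memory address. In one step, a circuit of size $\mathrm{polylog}\,t$ reads the state and the addressed bit, and updates both. The output is the first bit of the final state.

*Near-linear time* means that the memory and the number of steps are near-linear in the input length, the input being padded with zeros. This includes every near-linear-time word-RAM algorithm.

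**Horn formulas.** A Horn formula is a set of rules $u_1\wedge\dots\wedge u_j\to v$, with *body* $u_1,\dots,u_j$ and *head* $v$. Bodies may be empty. A variable is *true* if the rules derive it.

A $w$-bit *register* consists of variables $p_e^0,p_e^1$ for $e\in[w]$. It *holds* $x\in\{0,1\}^w$ if its true variables are exactly the $p_e^{x(e)}$. It is *empty* if none is true.

**Tests.** Given $m$, let $f$ be minimal with $2^f>m+1$, and put $d=2f$. For $0\le a\le m$, let $\xi_a\in\mathbb F_{2^f}$ have binary representation $a+1$. The *label* of $a$ is $x_a=(\xi_a,\xi_a^3)\in\{0,1\}^d$. Any four or fewer labels are linearly independent over $\mathbb F_2$, as they are parity-check columns of the double-error-correcting BCH code.

A *test of side $m$* consists of a $2d$-bit control register, an output variable $o$, and a matrix $A\in\{0,1\}^{m\times m}$. It stands for the following rules: for each $(a,b)\in[m]^2$ with $A[a,b]=1$, the control variables encoding $(x_a,x_b)$ together imply $o$. Different tests have different control registers.

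The *size* of a formula counts its variables, the total length of its ordinary rules, and the number of tests. A formula is *clean* if every control register is empty or holds $(x_a,x_b)$ for some $(a,b)\in[m]^2$.

## 3. From Sequential Programs to Horn Formulas

All three theorems start from the following lemma.

**Lemma 5.** *Let $t,m$ be powers of two with $B=t/m^2\ge2$. Let $\Pi$ be a program with $t$ memory bits and at most $B$ steps. One can sample a partition of the addresses into $B$ blocks of shape $m\times m$, and a formula $\Phi$ of size $\tilde O(B)$ with tests of side $m$ and a variable $z$, such that:*

*(A) Only the matrices of the tests depend on the input. Each is the content of one block or its complement. Each block lies within one half of the memory.*

*(B) The formula is always clean. For every input, with probability $1-o(1)$, the variable $z$ is true if and only if $\Pi$ accepts.*

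**Intuitive discussion.** A derived variable stays true, so each part of a formula can be used only once. We first rewrite the program so that it never uses a storage location twice. We then connect its steps to these locations by a network in which no two requests meet.

### 3.1. Using Each Location Once

Write an address as $(v,u)$, where $v$ consists of its $\log B$ leading bits and $u\in[m]^2$. Let $K=\log t$. Choose a $K$-wise independent function $h$, computed by a circuit of size $\mathrm{polylog}\,t$, whose values are uniform among the $(\log B)$-bit strings with leading bit zero. Place address $(v,u)$ at position $u$ of block $v\oplus h(u)$. This respects the two halves of the memory.

Fix an input. The program touches a set of at most $B$ addresses, which does not depend on $h$. For a fixed block, the events that its positions are touched are $K$-wise independent, and their probabilities sum to at most 2. Hence some block has $K$ or more touched positions with probability at most $B2^K/K!=o(1)$.

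We simulate $\Pi$ by a machine with states $q_0,\dots,q_L$ of $\mathrm{polylog}\,t$ bits. In step $i$ it calls a *port* named by $q_i$. A circuit of size $\mathrm{polylog}\,t$ then computes $q_{i+1}$ from $q_i$ and the reply. There are three kinds of ports.

- *History port* $j$ replies with $q_j$. It may be called in a step $i\ge j$.
- *Idle port* $i$ replies with zero. It is called when step $i$ needs no information.
- Each block has $K$ *data ports*. They reply with the initial content of the position $(a,b)$ named by the calling state.

The machine maintains a dictionary containing the current value of every touched address and the number of data ports used in each block. When $\Pi$ touches an address for the first time, the machine calls the next unused data port of its block. If none remains, it idles until the end and rejects.

The dictionary is a binary trie of depth $O(\log t)$, initially empty. Each node is stored in a field of some state $q_j$, and a pointer to the node is the index $j$. The current state holds the root pointer.

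To access a key, the machine follows its path by calling history ports, and keeps the $O(\log t)$ nodes in its state. It then writes fresh copies of the path, bottom up, into its next states. The old copies become unreachable. Thus **no port is called twice**, and $L=\tilde O(B)$.

### 3.2. Routing the Calls

Pad the number of ports to a power of two $P=\tilde O(B)$, and place them at the leaves of a complete binary tree. A tree node with $s$ leaves has *slots* $0,\dots,s-1$. Call $i$ enters slot $i$ of the root as a packet containing $q_i$.

At every node, passing packets will occupy consecutive slots in the order of their calls. There are enough slots because the called ports are distinct.

Each slot of an internal node has a counter recording how many packets in earlier slots went to the left child. The first counter is zero. Each subsequent counter is computed from the preceding counter and packet. A packet in slot $i$ can therefore compute its slot $j\le i$ in the appropriate child. It records the shift $\sigma=i-j$.

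Between a node with $s$ leaves and each of its children, put layers $0,\dots,\log s$ of $s$ *stations* each. The packet enters position $i$ of layer 0. From layer $e$ to layer $e+1$, it decreases its position by $2^e$ if bit $e$ of $\sigma$ is one, and otherwise keeps its position. Its position in layer $e$ is thus $i-(\sigma\bmod2^e)$. From the last layer it enters slot $j$ of the child.

Two packets never meet. Indeed, suppose that packets from slots $i<i'$ go to the same child with shifts $\sigma,\sigma'$. Then $0\le\sigma'-\sigma<i'-i$, and so
$$(\sigma'\bmod2^e)-(\sigma\bmod2^e)\le\sigma'-\sigma<i'-i.$$

Replies retrace the routes of their calls. Counting slots as stations, there are $O(P\log^2P)$ stations, each with at most two outgoing links.

### 3.3. The Formula

Create a register for each state and each counter. For each station, create a packet register and a reply register. Constants are set by rules with empty bodies.

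The state transitions, counter updates, and history and idle ports are instructions of the form $y\leftarrow\varphi(x,x')$, where $\varphi$ is a partial function with a circuit of size $\mathrm{polylog}\,t$. Each link gives two more instructions, one passing the packet forward and one passing the reply back. Both are defined only if the packet at the start of the link is directed along that link.

To implement an instruction, give each wire of its circuit two variables and each gate four truth-table rules. Add rules copying the output into $y$. The bodies of these last rules also require that $\varphi$ is defined and that each input register is nonempty. Nonemptiness is an auxiliary variable implied by either variable of the register's first bit. Provided each input is empty or holds a value, these rules write exactly what the instruction prescribes.

Each data port has two tests, one for its block and one for the complement. Instructions write $(x_a,x_b)$ from the packet into their control registers. The output of the first test sets the reply register to 1, and that of the second sets it to 0. Finally, $z$ is the variable saying that the output bit of $q_L$ is one.

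*Proof of Lemma 5.* The size bound and (A) follow from the construction. Consider the values that the simulation places in the registers, leaving unused registers empty. Routes are disjoint, so every applicable instruction or test writes precisely the intended value. Hence no other register variable is derivable.

Conversely, all intended values are derived, by induction on the calls. The route of call $i$ needs only counters determined by earlier calls, and its reply needs only the input or a state $q_j$ with $j\le i$.

Thus $\Phi$ is clean and follows the simulation. The simulation agrees with $\Pi$ unless a block runs out of data ports, which has probability $o(1)$. □

## 4. Approximation Below 2 with Sublinear Memory per Machine

In this section we prove Theorem 2. We represent each variable by a chain of vertex groups of size $k$. While both ends are supported, the chain has minimum degree $2k$. Once an end loses its support, the chain peels away at degree about $k$.

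### 4.1. The Graph

**Lemma 6.** *Fix $k\ge2$. For a program with $t$ memory bits and at most $t$ steps, one can sample a graph $G$ with $\tilde O(t)$ vertices and maximum degree at most $3k$, in which the presence of each edge depends on at most one input bit. With probability $1-o(1)$, we have $\kappa(G)\le k+1$ if the program accepts and $\kappa(G)\ge2k$ otherwise.*

*Proof.* Round $t$ up to a power of two and apply Lemma 5 with $m=1$. Each test is then a single rule whose presence depends on one input bit. Make this rule permanent and add a new variable $y$ to its body. Include the rule $\to y$ if the original rule was present, and $y\to y$ otherwise.

Next add $z\to x$ for every variable $x$. Introduce auxiliary variables for conjunctions and disjunctions, so that bodies have at most two variables and each variable heads at most two rules. Add rules $x\to x$ until each variable heads exactly two. The size grows by a constant factor. If $z$ is true, then now every variable is true.

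For each variable $x$, create groups $X_0,\dots,X_{g+1}$ of $k$ vertices, with consecutive groups completely joined. Call $X_1,\dots,X_g$ the *chain* of $x$. Call $X_0$ and $X_{g+1}$ its *caps*, and assign one cap to each rule with head $x$.

For each variable in the body of a rule, join every vertex of the rule's cap to $k$ vertices in that variable's chain. Avoid the first and last groups of the chain, and use each chain vertex at most once. It suffices to take $g=2+k\cdot(\text{number of possible occurrences of }x\text{ in bodies})$. This gives the stated size and degree bounds.

Suppose $z$ is false. Every rule with a false head has a false variable in its body. Hence the chains and caps of the false variables induce a nonempty subgraph of minimum degree at least $2k$.

Suppose $z$ is true, and process all variables in order of derivation. When $x$ is derived by a rule, the chains of its body have already been deleted. The rule's cap therefore has degree $k$ and can be deleted. Starting from that end, delete the chain of $x$ group by group, always at degree at most $k+1$. At the end only caps remain, and they span no edges. □

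### 4.2. The Converse

The converse uses edge sampling, as in Esfandiari et al. (2018). We include the short argument because it also gives the upper bound matching Theorem 3.

**Lemma 7.** *Let $\delta>0$ be constant and $1/n\le\varepsilon<1$. In $\mathrm{polylog}\,n$ MPC rounds with $\tilde O(n^\delta)$ memory, computing $(1+\varepsilon)$-approximate coreness reduces to $O(\varepsilon^{-1}\log n)$ independent peeling computations, each on $\tilde O(n/\varepsilon^2)$ edges.*

*Proof.* Theorem 2 of Ghaffari et al. (2019) computes 3-approximate coreness values in $\tilde O(\sqrt{\log n})$ rounds with $\tilde O(n^\delta)$ memory, with high probability. Put $\gamma=\varepsilon/4$ and consider each $k=(1+\gamma)^i\le n$, for $i\ge0$.

Let $I$ be the set of vertices with estimate at least $3k$. These have coreness at least $k$. All other vertices have coreness below $3k$, so at most $3kn$ edges touch them. Keep each of those edges with probability $\rho=\min\{1,C'\log n/(\gamma^2k)\}$, for a large constant $C'$. Repeatedly delete vertices outside $I$ that have fewer than $\tau=(1-\gamma/2)\rho k$ remaining sampled edges.

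Fix a minimum-degree peeling order of $G$. Coreness is nondecreasing along it, and each $v$ has at most $\kappa(v)$ later neighbors. By Chernoff bounds, with high probability the sample has $\tilde O(n/\varepsilon^2)$ edges and:

- every $v\notin I$ with $\kappa(v)\ge k$ has at least $\tau$ sampled edges to vertices of coreness at least $k$;
- every $v$ with $\kappa(v)\le(1-\gamma)k$ has fewer than $\tau$ sampled edges to later vertices.

Vertices of coreness at least $k$ therefore survive. Vertices of coreness at most $(1-\gamma)k$ are deleted, by induction along the order. Output $1+\gamma$ times the largest $k$ for which $v$ survives, or zero if there is none. The ratio is at most $(1+\gamma)/(1-\gamma)\le1+\varepsilon$. □

### 4.3. MPC Implementation

*Proof of Theorem 2.* Suppose an algorithm $\alpha$-approximates $\kappa(G)$ on bounded-degree graphs with $n^{1-c}$ memory and rounds. Choose $k$ with $\alpha(k+1)<2k$. For any near-linear-time problem, the machines build the graph of Lemma 6 in $O(\log t)$ rounds and run this algorithm. Constantly many repetitions solve the problem with $\tilde O(t^{1-c})$ memory and rounds, refuting Conjecture 1.

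Conversely, suppose the conjecture fails. Apply Lemma 7 with $\varepsilon=\alpha-1$ and $\delta=1/2$. Whether a given vertex survives a given peeling computation is a near-linear-time problem on $\tilde O(n)$ bits. Solving all these instances in parallel takes $n^{1-c}$ memory and rounds for some $c>0$. □

## 5. $(1+\varepsilon)$-approximate Coreness with Less than $n/\varepsilon^2$ Memory per Machine

We now prove Theorem 3. The graph must store many more input bits than it has vertices.

**Lemma 8.** *There is a constant $c_0>0$ such that the following holds. Let $t,m,B,\Pi$ be as in Lemma 5, and let $\varepsilon\le c_0/(\sqrt m\log^32m)$. One can sample a graph $G$ with $\tilde O(Bm)$ vertices and maximum degree $\tilde O(m)$ such that, with probability $1-o(1)$, any $(1+\varepsilon)$-approximation of $\kappa(G)$ determines the output of $\Pi$. The input-dependent edges form sets of size $\tilde O(m^2)$, each computable from one block in randomized polynomial time.*

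**Intuitive discussion.** We store each $m\times m$ matrix in a bipartite graph on $\tilde O(m)$ vertices. If a bit were represented by one edge, reading it would require accuracy $1/m$. Instead, we encode the bits as deviations of about $\sqrt m$ in neighbor counts.

We use the code twice. The first application decodes an encoded row of the matrix, and the second decodes one entry of that row. Since edges are undirected, deletions also act backward. We therefore give each layer a margin larger than the effect that the next layer can have on it.

### 5.1. A Code Decoded by Counting

Inner products below are taken over the integers.

**Lemma 9.** *There are an even integer $M=O(m\log2m)$, an integer $\lambda\in[\sqrt m,M]$, and vectors $y_1,\dots,y_M\in\{0,1\}^d$ with the following property. Every bit string $(s_0,\dots,s_m)$ has an encoding $W\in\{0,1\}^M$ such that, for all $a$,*
$$\bigl|\{i:\ W(i)+\langle x_a,y_i\rangle\text{ is odd}\}\bigr|=M/2-5\lambda+10\lambda s_a\pm\lambda.$$

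*Proof.* We use the small-ball method (Koltchinskii & Mendelson, 2015). For uniform $y\in\{0,1\}^d$, the vector $u(y)=((-1)^{\langle x_a,y\rangle})_{a=0}^m$ has 4-wise independent uniform coordinates. For a unit vector $w$, the variable $\langle w,u(y)\rangle$ thus has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$.

Halfspaces in $\mathbb R^{m+1}$ have VC dimension $m+2$. By uniform convergence (Vapnik & Chervonenkis, 1971), whenever $M$ exceeds a sufficiently large constant times $m$, some sample $y_1,\dots,y_M$ estimates the probabilities of all halfspaces within $1/32$. For this sample and every $w$,
$$\sum_i|\langle w,u(y_i)\rangle|\ge\frac M{16}\|w\|_2\ge\frac{M}{16\sqrt{m+1}}\|w\|_1.$$
The left side is the support function of the convex set $Z=\{\sum_i\phi_iu(y_i):\phi\in[-1,1]^M\}$. Hence $Z$ contains the cube of radius $M/(16\sqrt{m+1})$ centered at the origin.

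Set $\lambda=\lceil\sqrt{M\ln(4(m+1))}\rceil$. A suitable $M=O(m\log2m)$ makes this radius at least $10\lambda$. So there is $\phi\in[-1,1]^M$ with $\sum_i\phi_iu_a(y_i)=10\lambda(1-2s_a)$ for every $a$.

Choose independent bits $W(i)$ with $\mathbb E(-1)^{W(i)}=\phi_i$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have, for all $a$,
$$\sum_i(-1)^{W(i)+\langle x_a,y_i\rangle}=10\lambda(1-2s_a)\pm2\lambda.$$
This is equivalent to the claim. The encoding is found by linear programming and repeated rounding. □

### 5.2. A Threshold Network

Let $\Phi$ be the formula of Lemma 5. By introducing binary trees of auxiliary variables, we may assume that ordinary rules have bodies of size at most two and that each variable occurs in $O(1)$ of them.

We build an undirected graph $H$ with an integer threshold $\theta(v)$, possibly negative, at each vertex. Informally, $v$ fires once $\theta(v)$ of its neighbors have fired. Put
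$$Q=20dM,\qquad\mu=dM+M/2-5\lambda.$$
To *join* two vertex sets means to add all edges between them.

**Ordinary rules.** Each variable becomes a *cloud* of $Q$ vertices with threshold $Q/2$. Each rule with $j$ body variables becomes a cloud of $Q$ vertices with threshold $(j-\frac12)Q$.

A *diode* from a source set to a target cloud has two layers. The first has $2Q$ vertices of threshold $\lambda$ and is joined to the source. The second has $Q$ vertices of threshold $3Q/2$ and is joined to the first layer and to the target. Put a diode from each body variable to its rule, and from each rule to its head.

**Tests.** Extend the matrix $A$ of a test by a zero row and a zero column, both with index 0. For each $a$, let $V_a\in\{0,1\}^M$ encode $(A[a,b])_{b=0}^m$. For each $j\in[M]$, let $W_j\in\{0,1\}^M$ encode $(V_a(j))_{a=0}^m$. Write $p_e^0,p_e^1$ for the control clouds of the first label, and $q_e^0,q_e^1$ for those of the second.

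We compute parities by the classical threshold identity. For $r\in[2d]$, let $\pi_r(h)$ be the predicate $h\ge r$ when $r$ is odd, and $h<r$ when $r$ is even. Pairing $r=2j-1$ with $r=2j$ shows that, for integers $0\le h\le2d$,
$$|\{r\in[2d]:\pi_r(h)\}|=d+(h\bmod2).\tag{1}$$
Identify each $y_i$ with its support. The test has three layers.

1. **Rows** $(i,s,r)\in[M]\times\{0,1\}\times[2d]$. Let $R_{i,s}$ be the set of $2d$ rows with given $i,s$.
   - For odd $r$, join the row to the clouds $p_e^1$ with $e\in y_i$. Its threshold is $(r-s-\frac12)Q$.
   - For even $r$, join it to the clouds $p_e^0$ with $e\in y_i$. Its threshold is $(|y_i|+s-r+\frac12)Q$.
2. **Columns** $(j,r)\in[M]\times[2d]$.
   - For odd $r$, join the column to all sets $R_{i,W_j(i)}$ and to $10\lambda$ vertices of each $q_e^1$ with $e\in y_j$. Its threshold is $\mu+10\lambda(r-\frac12)$.
   - For even $r$, join it to all sets $R_{i,1-W_j(i)}$ and to $10\lambda$ vertices of each $q_e^0$ with $e\in y_j$. Its threshold is $\mu+10\lambda(|y_j|-r+\frac32)$.
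3. **Outputs.** Join $2\lambda$ vertices of threshold $\mu+5\lambda$ to all columns. Put a diode from this set to the cloud of the test's output variable.

Only the edges between rows and columns depend on $A$. The degrees do not: each row sees exactly $d$ columns for every $j$, and each column sees exactly $2d$ rows for every $i$. All degrees and absolute thresholds are $O(dQ)$, and $H$ has $\tilde O(Bm)$ vertices.

**Lemma 10.**

*(A) If $z$ is true, there is a sequence of distinct vertices containing the cloud of $z$ in which each $v$ has at least $\theta(v)+\lambda$ earlier neighbors.*

*(B) If $z$ is false, there is a set $X$ disjoint from the cloud of $z$ such that each $v\notin X$ has at most $\theta(v)-\lambda$ neighbors in $X$.*

*Proof.* First consider a test whose fired control clouds encode $(x_a,x_b)$.

Call row $(i,s,r)$ *selected* if $\pi_r(s+\langle x_a,y_i\rangle)$ holds. Its number of fired control neighbors is at least $\theta+Q/2$ if it is selected, and at most $\theta-Q/2$ otherwise.

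By (1) and Lemma 9, an odd column $(j,r)$ sees $\mu+10\lambda V_a(j)\pm\lambda$ selected rows. An even column sees $\mu+10\lambda(1-V_a(j))\pm\lambda$. Put $h_j=V_a(j)+\langle x_b,y_j\rangle$. Including fired control neighbors, the two counts become
$$\mu+10\lambda h_j\pm\lambda\qquad\text{and}\qquad\mu+10\lambda(|y_j|+1-h_j)\pm\lambda.$$
Call column $(j,r)$ *selected* if $\pi_r(h_j)$ holds. Its count is at least $\theta+4\lambda$ if it is selected, and at most $\theta-4\lambda$ otherwise.

By (1) and Lemma 9 again, the number of selected columns is $\mu+10\lambda A[a,b]\pm\lambda$. Call the outputs *selected* if $A[a,b]=1$. They too have margin $4\lambda$ on the correct side of their threshold.

For (A), follow a derivation of $z$. Every diode source has at least $2\lambda$ vertices. Once it has fired, the two layers can fire with surplus at least $\lambda$, and they supply $Q$ neighbors to each target vertex. This implements the ordinary rules. When the derivation uses a test, fire its selected rows, columns and outputs, in that order.

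For (B), recall that $\Phi$ is clean. In a test with an empty control register, define the selected vertices using $(a,b)=(0,0)$. Its outputs are then unselected, and the upper bounds above still hold. Let $X$ consist of:

- the clouds of true variables and of rules with true bodies;
- all selected vertices;
- both layers of every diode whose source is in $X$.

The following table bounds the number of neighbors in $X$ of each vertex outside $X$.

| Vertex outside $X$ | Neighbors in $X$, at most |
|---|---|
| first diode layer | $0$ |
| second diode layer | $Q$, from the target |
| false variable | $4dM$, from a test that it controls |
| rule with $j$ body variables | $(j-1)Q$ |
| row | $\theta-Q/2$, plus $2dM$ columns |
| column | $\theta-4\lambda$, plus $2\lambda$ outputs |
| output | $\theta-4\lambda$ |

Since $Q=20dM$ and $\lambda\le M$, each entry is at most $\theta-\lambda$. □

### 5.3. From Thresholds to Coreness

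*Proof of Lemma 8.* Choose $k=O(dQ)=O(m\log^32m)$ to be a multiple of 10 that is at least ten times $Q$, every degree of $H$, and every $|\theta(v)|$.

Add a ring of groups $C_0,\dots,C_g$, joining cyclically consecutive groups. The groups $C_1$ and $C_g$ have size $k/2-\lambda$, and all others have size $0.6k$. Take $g$ minimal such that $C_2,\dots,C_{g-1}$ together contain at least $\max\{2k,5|V(H)|\}$ vertices. Join $C_0$ to the cloud of $z$.

Now give each $v\in H$ further neighbors in $C_2\cup\dots\cup C_{g-1}$ until its degree is exactly $k+\theta(v)$. Each needs between $0$ and $1.1k$ of them. Assigning these neighbors in round-robin order creates no parallel edges and adds at most $0.3k$ edges to each ring vertex. The new edges do not depend on the input. Call the resulting graph $G$.

Suppose $z$ is false, and delete the set $X$ of Lemma 10(B). Every remaining vertex of $H$ has degree at least $k+\lambda$. Vertices of $C_0$ have degree $k-2\lambda+Q$, and the other ring vertices have degree at least $1.1k-\lambda$. Hence $\kappa(G)\ge k+\lambda$.

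Suppose $z$ is true. Delete the sequence of Lemma 10(A), each vertex at degree at most $k-\lambda$. Then delete $C_0$ at degree $k-2\lambda$, and $C_1,\dots,C_g$ in order at degree at most $0.9k$. What remains of $H$ has maximum degree at most $0.1k$. Hence $\kappa(G)\le k-\lambda$.

The ratio between the two cases exceeds $1+2\lambda/k=1+\Omega(1/(\sqrt m\log^32m))$. The size bounds follow from the construction. □

### 5.4. MPC Implementation

One graph simulates only about $t/m^2$ steps, so we use a sequence of graphs.

*Proof of Theorem 3.* Suppose an algorithm uses $n^{1+2\beta-c}$ memory and $n^{1-2\beta-c}$ rounds. We may assume $c\le1-2\beta$. Put $c'=c/(1+2\beta)$.

Take any program with $t$ memory bits and $t$ steps, where $t$ is a power of two. Choose a power of two $m$ and an integer $n$ with
$$m=\Theta\bigl(t^{2\beta/(1+2\beta)}\bigr),\qquad n=\bigl\lceil t^{1/(1+2\beta)}\log^{C'}t\bigr\rceil,$$
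where $C'$ is a large constant. Divide the execution into $m^2$ epochs of $t/m^2$ steps. Note that $t/m^2=t^{\Omega(1)}$.

A configuration, consisting of the memory and the state, fits in $2t$ bits. Each bit of the configuration after an epoch can be computed from the preceding configuration by a program with at most $2t/m^2$ steps. That program loads the state, runs the epoch, and outputs the required bit.

Apply Lemma 8 to each of these programs. For large $C'$, its graph has at most $n$ vertices, and $n^{-\beta}$ satisfies the accuracy requirement. Pad the graph with isolated vertices.

In each epoch, process all these graphs in parallel, taking a majority over $O(\log t)$ independent repetitions. This uses polynomially many machines. Copying the configuration and collecting the answers take $O(\log t)$ rounds. Encoding a block takes $\tilde O(m^2)=\tilde O(t^{1-c'})$ memory.

In total, the simulation uses $\tilde O(t^{1-c'})$ memory per machine and
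$$\tilde O\bigl(m^2n^{1-2\beta-c}\bigr)=\tilde O(t^{1-c'})$$
rounds. Since $c'$ does not depend on the program, this contradicts Conjecture 1.

For streaming, note that each graph has $\tilde O(t)$ edges. Store it on $\tilde O(t^{c'/2})$ machines of memory $O(t^{1-c'/2})$. Simulate a pass by handing the streaming state from one machine to the next. The full simulation then uses $\tilde O(t^{1-c'/2})$ memory and rounds, again a contradiction. □

## 6. Unconditional Bounds for Communication and Streaming

To prove Theorem 4, we apply Lemma 8 to a short program that is hard for two parties. In ordinary pointer chasing, the parties can prepare shortcuts from random starting points. We prevent this by letting each pointer consist of many addresses.

### 6.1. The Hard Program

Given a large power of two $t$, let $J$ be the smallest odd integer that is at least $6\log t$. Let $N$ be the largest power of two with $\ell N\le t/2$, where $\ell=J\log N$. Thus $N=\tilde\Theta(t)$. Identify $\{0,1\}^\ell$ with $[N]^J$.

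Each party holds $\ell$ independent uniform strings $g_1,\dots,g_\ell\in\{0,1\}^N$. They define a map $F:\{0,1\}^\ell\to\{0,1\}^\ell$ by
$$F(a_1,\dots,a_J)_e=g_e(a_1)\oplus\dots\oplus g_e(a_J).$$
Let $z_0=(1,\dots,1)\in[N]^J$. Obtain $z_i$ from $z_{i-1}$ by applying Bob's map when $i$ is odd and Alice's when $i$ is even. The task is to output the first bit of $z_r$. A program does so in $O(r\ell J)$ steps, with each party's strings stored in one half of its memory.

Write $D(Y\mid V)$ for the expected total variation distance between the law of $Y$ given $V$ and the uniform law. Put $\eta=\ell(2^{-J}+e^{-N/20})^{1/2}=O(t^{-2})$.

**Lemma 11.** *Let $V$ take at most $2^{N/10}$ values and depend arbitrarily on $F$. Let $U$ be uniform in $[N]^J$ and independent of $(F,V)$. Then $D(F(U)\mid V,U)\le\eta$.*

*Proof.* By a hybrid argument, it suffices to bound the distance for bit $e$ by $\eta/\ell$ after also conditioning on $g_1,\dots,g_{e-1}$. Fix these strings, and write $g=g_e$ as a uniform vector in $\{\pm1\}^N$. Let $g'$ be an independent copy of $g$ conditional on $V$. With $U=(a_1,\dots,a_J)$, the mean squared bias of bit $e$ is
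$$\mathbb E_{V,U}\Bigl(\mathbb E\Bigl[\prod_jg(a_j)\Bigm|V,U\Bigr]\Bigr)^2=\mathbb E\Bigl(\frac{\langle g,g'\rangle}N\Bigr)^J\le2^{-J}+\Pr[\langle g,g'\rangle>N/2],$$
where we used that $J$ is odd. For all $x,x'$,
$$\Pr[g=x,\ g'=x']\le2^{-N}\sum_v\Pr[g=x\mid V=v].$$
For each $x$, at most an $e^{-N/8}$ fraction of the vectors $x'$ satisfy $\langle x,x'\rangle>N/2$. The last probability is therefore at most $2^{N/10}e^{-N/8}\le e^{-N/20}$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 12.** *Suppose $r\ell\le N/20$. A protocol in which Alice speaks first, with $r$ messages and at most $N/20$ bits, finds the first bit of $z_r$ with probability at most $1/2+r\eta$.*

*Proof.* By averaging, assume the protocol is deterministic. Let $T_i$ consist of the first $i$ messages and $z_1,\dots,z_{i-1}$. It takes at most $2^{N/10}$ values.

Reveal these items in the order message 1, $z_1$, message 2, $z_2$, and so on. Each is a function of the earlier items and one party's input. Hence the two inputs are independent conditional on $T_i$.

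Let $\delta_i=D(z_i\mid T_i)$. Since $J$ is odd, $z_1$ is uniform and independent of Alice's first message. Thus $\delta_1=0$.

Given $T_i$, both $z_i$ and message $i+1$ are determined by the same party's input. Revealing them does not change the conditional law of the other party's map $F$. So, with $\psi(\tau,u)$ the distance from uniform of $F(u)$ given $T_i=\tau$, we have
$$\delta_{i+1}=\mathbb E\,\psi(T_i,z_i)\le\mathbb E\,\psi(T_i,U)+\delta_i\le\eta+\delta_i.$$
The first inequality uses $0\le\psi\le1$, and the second is Lemma 11. The answer is determined by $T_r$, so the claim follows. □

### 6.2. The Reduction

*Proof of Theorem 4.* Take $\varepsilon_0=\min\{c_0,1/2\}$. We may assume $\varepsilon^2n\ge\log^Cn$, and by symmetry that Alice speaks first.

Let $m$ be the largest power of two with $\varepsilon\le c_0/(\sqrt m\log^32m)$. Let $B$ be the largest power of two not exceeding $n/(m\log^{C'}n)$, where the constant $C'$ absorbs the overhead of Lemma 8 for the program of Section 6.1. Put $t=Bm^2$. Then
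$$m=\tilde\Theta(\varepsilon^{-2}),\qquad B=\tilde\Theta(\varepsilon^2n),\qquad N=\tilde\Theta(t)=\tilde\Theta(n/\varepsilon^2).$$
For large $C$, we have $B\ge2$. Moreover, for every $r\le\varepsilon^2n/\log^Cn$, the program takes at most $B$ steps and $r\ell\le N/20$.

Using shared randomness, the parties construct the graph of Lemma 8 and pad it to $n$ vertices. Each block belongs to one party, who computes the corresponding edges. Alice takes all input-independent edges. No communication is needed for this.

An approximation protocol now finds the first bit of $z_r$ with probability $2/3-o(1)>1/2+r\eta$. By Lemma 12, it sends more than $N/20$ bits. This is at least $n/(\varepsilon^2\log^Cn)$ for large $C$.

A $p$-pass algorithm with space $S$ gives a protocol with $2p$ messages and $\tilde O(pS)$ bits. Apply the communication bound with
$$\varepsilon'=\max\left\{\varepsilon,\ \sqrt{2p\log^Cn/n}\right\}.$$
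If $\varepsilon'>\varepsilon_0$, the claimed space bound is trivial. Otherwise $S=\tilde\Omega(n/(\varepsilon'^2p))$, as claimed. □

## 7. Conclusions

We have shown that $\tilde\Theta(n/\varepsilon^2)$ is the communication needed to approximate coreness in few rounds. Under Conjecture 1, $n/\varepsilon^2$ is also the memory threshold in MPC. For the question of Ghaffari et al. (2019), a near-linear round lower bound is equivalent to that conjecture.

Two gaps remain. Unconditionally, the semi-streaming pass complexity of exact coreness lies between $\tilde\Omega(\sqrt n)$ and $O(n)$. We also do not know whether $\tilde O(n^2/S)$ rounds suffice for exact coreness throughout the range $n\le S\le n^2$.
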